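\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Alim}{\mathbb{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title[Wick products and asymptotic freeness]{Wick products and asymptotic freeness of operator valued random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Liu: selfadjoint matrices with centered, conditionally independent operator valued entries, under equal variance and moment assumptions, converge to free semicircular variables, free with amalgamation from diagonal matrices that converge in distribution and have slowly growing norms. In the expected trace of a Wick product, every term in which some index occurs exactly once is zero, and the other terms are negligible by the pigeonhole principle. No leading terms have to be classified, and one of Liu's conditions on the diagonal matrices is not needed.
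\end{abstract}

\maketitle

\section{Introduction}

The semicircular law entered random matrix theory with Wigner \cite{Wig}, as the limit of the spectral distributions of large symmetric matrices with independent entries. Voiculescu \cite{V1} discovered that independent Gaussian matrices and deterministic diagonal matrices become free as their size grows. Dykema \cite{Dy} removed the Gaussian assumption, and Shlyakhtenko \cite{Sh} and Ryan \cite{Ry} studied matrices whose entries do not commute.

In operator valued free probability \cite{V2,Sp}, expectations take values in an algebra $\B$. Liu \cite[Theorem 1.1]{Liu} proved asymptotic freeness over $\B$ for matrices whose entries are merely conditionally independent, a relation that covers both classical and free independence. The purpose of this paper is to give a short proof of that theorem, in the following slightly stronger form. The definitions are recalled in Section 2.

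\begin{theorem}\label{main}
Let $\B$ be a unital $C^*$-algebra and $(\A,\E:\A\to\B)$ a $\B$-valued probability space. For $s$ in an index set $S$, let $\eta_s:\B\to\B$ be completely positive, and let $Y(s,n)=(a(i,j;s,n))_{i,j=1}^n\in M_n(\A)$, $n\in\N$, satisfy the following conditions for all $i,j,s,n$.
\begin{itemize}
\item[Y1)] $a(j,i;s,n)=a(i,j;s,n)^*$.
\item[Y2)] $\E[a(i,j;s,n)]=0$.
\item[Y3)] $\E[a(i,j;s,n)\,b\,a(j,i;s,n)]=\frac1n\eta_s(b)$ for $b\in\B$.
\item[Y4)] For every $m\ge1$ there is a constant $M_m$, independent of $n$, such that
$$\|\E[a_1b_1a_2\cdots b_{m-1}a_m]\|\le M_m\,n^{-m/2}\,\|b_1\|\cdots\|b_{m-1}\|$$
whenever each $a_k$ is an entry of one of the $Y(s,n)$, $s\in S$, and $b_k\in\B$.
\item[Y5)] The family $\{a(i,j;s,n)\mid s\in S,\ 1\le i\le j\le n\}$ is conditionally independent.
\end{itemize}
Define $\E_n:M_n(\A)\to\B$ by $\E_n[(x_{ij})]=\frac1n\sum_i\E[x_{ii}]$. For $t$ in an index set $T$, let $D(t,n)\in M_n(\B)$ be diagonal matrices such that
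\begin{itemize}
\item[D1)] the joint distribution of $\{D(t,n)\}_{t\in T}$ converges weakly in norm;
\item[D2)] $\|D(t,n)\|^k/n\to0$ as $n\to\infty$, for all $t\in T$ and $k\in\N$.
\end{itemize}
Then, with respect to $\E_n$, the joint distribution of $\{Y(s,n)\}_{s\in S}\cup\{D(t,n)\}_{t\in T}$ converges weakly in norm to that of a family $\{Y_s\}_{s\in S}\cup\{D_t\}_{t\in T}$. The sets $\{Y_s\}$, $s\in S$, and $\{D_t\mid t\in T\}$ are freely independent over $\B$, and $Y_s$ is $\B$-valued semicircular with variance $\eta_s$.
\end{theorem}

The conditions compare with those of \cite{Liu} as follows. Condition Y1) says that $Y(s,n)$ is selfadjoint; we have corrected a misprint in its indices. Condition Y4) is printed there without $\E$. Since $\A$ need not be normed, we state it in the form in which it is used there; when $\A$ is a $C^*$-algebra, the printed form implies ours. Finally, Liu also requires the diagonal entries $b(i;t,n)$ of $D(t,n)$ to satisfy
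\begin{itemize}
\item[D3)] $\limsup_n\frac1n\sum_{i=1}^n\|b(i;t,n)\|^k<\infty$ for all $t\in T$ and $k\in\N$.
\end{itemize}
We do not assume this, and it does not follow from D1) and D2) (Remark \ref{D3}).

Liu's proof follows the plan of the standard moment proofs in the scalar case \cite{AGZ,MS}. One finds the index patterns of leading order, which are walks around trees, and matches them with noncrossing pairings. One then evaluates their contributions, removes the constraint that indices be distinct, and compares the result with a formula for the mixed moments of free variables. Banna and C\'ebron \cite{BC} later treated free or exchangeable entries by the Lindeberg method; their results concern Cauchy transforms in tracial $W^*$-probability spaces.

Our proof needs none of these steps. We replace a monomial by its Wick product, an alternating sum over contractions of neighbouring factors. A Wick product factors wherever a contraction is zero, and we use this fact twice. Applied to the entries, it shows that a tuple of indices $(i_0,\dots,i_m)$ contributes exactly zero if some value occurs in it only once. There are $O(n^{(m+1)/2})$ other tuples, against a normalization of $n^{-1-m/2}$, so Wick products of positive degree are centered in the limit. Applied in the limit algebra, the same fact shows that an alternating product of two or more centered elements is a sum of such Wick products. This gives freeness directly from its definition. Partitions appear only because they are part of the definition of the semicircular law.

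Several ingredients are known. The Wick products are those of free Fock space; see \cite{EP} for their expansion in contractions. In one variable with coefficients in $\B$, they are Ito's $\B$-valued Chebyshev polynomials. Ito \cite[Proposition 3.7]{It} characterizes free semicircular systems through them, and our derivation of freeness is his argument with one more subalgebra. Proving Wigner's law by showing that traces of orthogonal polynomials are small is the method of Sodin \cite{So1}, who traces it to work of Bai and Yin and to spectral graph theory. It uses an identity for non-backtracking walks that requires entries of modulus one, and general entries take further work; see \cite[Section 2.4.1]{So2} and \cite[Part III]{FS}. Indices that occur once also appear in \cite{Liu}, where they are removed one at a time to classify the leading patterns. Our contribution is the exact cancellation in Proposition \ref{estimate}, which holds for general conditionally independent entries and makes such a classification unnecessary.

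Section 2 contains the definitions. In Section 3 we introduce Wick products and estimate their expected traces. Theorem \ref{main} is deduced in Section 4.

\section{Preliminaries}

Throughout, $\B$ is a unital $C^*$-algebra. A \emph{$\B$-valued probability space} $(\A,\E)$ is a $*$-algebra $\A$ containing $\B$ as a unital $*$-subalgebra, with a $\B$-bimodule map $\E:\A\to\B$ such that $\E[1]=1$ and $\E[xx^*]\ge0$ for all $x$. Identifying $b$ with $bI_n$ makes $(M_n(\A),\E_n)$ such a space as well.

The \emph{joint distribution} of a family in $\A$ sends each noncommutative $*$-polynomial with coefficients in $\B$ to the expectation of its value on the family. Joint distributions \emph{converge weakly in norm} if their values on each polynomial converge in the norm of $\B$. (In \cite{Liu} the units of $\A$ and $\B$ may differ. Compressing all variables by $1_\B$ preserves the hypotheses and the moments $\E[b_0x_1b_1\cdots x_mb_m]$, so our convention loses nothing.)

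\begin{definition}
A family $(x_i)_{i\in I}$ in $\A$ is \emph{conditionally independent} if, for disjoint $I_1,I_2\subseteq I$,
\begin{equation}\label{ci}
\E[uxv]=\E[u\,\E[x]\,v]\qquad(u,v\in\A_{I_1},\ x\in\A_{I_2}),
\end{equation}
where $\A_{I_k}$ is the $*$-algebra generated by $\B$ and the $x_i$, $i\in I_k$. In particular, $\E[ubx]=\E[u]\,b\,\E[x]$ for $b\in\B$.

Subalgebras containing $\B$ are \emph{freely independent over $\B$} if $\E[z_1\cdots z_r]=0$ whenever each $z_k$ is taken from one of them, consecutive factors are taken from different ones, and each $z_k$ is \emph{centered}, that is, $\E[z_k]=0$. Sets are freely independent if the $*$-algebras that they generate with $\B$ are.
\end{definition}

Let $NC_2(m)$ be the set of noncrossing pair partitions of $\{1,\dots,m\}$, with $NC_2(0)=\{\emptyset\}$. For $m\ge1$, each $\pi\in NC_2(m)$ has a block $\{p,p+1\}$: take a block whose two points are closest. Given a linear map $\eta:\B\to\B$ and an expression $w=b_0Yb_1\cdots Yb_m$ with $b_k\in\B$, choose such a block, replace $Yb_pY$ by $\eta(b_p)$, delete the block, and repeat. The result $\eta^\pi(w)\in\B$ does not depend on the order of the choices. For instance, $\pi=\{\{1,4\},\{2,3\}\}$ gives $b_0\eta(b_1\eta(b_2)b_3)b_4$.

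\begin{definition}\label{semi}
A selfadjoint $Y\in\A$ is \emph{$\B$-valued semicircular with variance $\eta$} if $\E[w]=\sum_{\pi\in NC_2(m)}\eta^\pi(w)$ for every $w=b_0Yb_1\cdots Yb_m$.
\end{definition}

This is the moment form of the condition that the second free cumulant is $\eta$ and all the others vanish \cite{Sp}.

We will also use the uniform boundedness principle. If bounded multilinear maps $\Phi_n:\B^k\to\B$ converge pointwise, then applying it in one variable after another gives $\sup_n\|\Phi_n\|<\infty$. Consequently,
\begin{equation}\label{ubp}
\lim_n\Phi_n(c(n))=\lim_n\Phi_n(c)\qquad\text{whenever $c(n)\to c$ in $\B^k$.}
\end{equation}

\section{Some results on Wick products}

A \emph{word of degree $m\ge0$} in an algebra is a product
$$w=d_0y_1d_1\cdots y_md_m$$
with a specified factorization into \emph{letters} $y_p$ and \emph{coefficients} $d_p$. We multiply words by concatenating them and merging the two coefficients that meet. A set of integers is \emph{sparse} if it does not contain two consecutive integers.

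\begin{definition}
Let $w$ be a word of degree $m$ in a $\B$-valued probability space with expectation $F$. Its \emph{contractions} are
$$c_p=F[y_pd_py_{p+1}]\in\B,\qquad 1\le p\le m-1.$$
For a sparse set $J\subseteq\{1,\dots,m-1\}$, let $w_J$ be the word of degree $m-2|J|$ obtained by replacing $y_pd_py_{p+1}$ with $c_p$ for every $p\in J$. The \emph{Wick product} of $w$ is
$$W(w)=\sum_{J\text{ sparse}}(-1)^{|J|}w_J .$$
\end{definition}

\begin{example}
If $m\le1$, then $W(w)=w$. Also $W(y_1dy_2)=y_1dy_2-F[y_1dy_2]$. If $F[y^2]=1$, the Wick products of $y^2,y^3,y^4$ are the Chebyshev polynomials $y^2-1$, $y^3-2y$, $y^4-3y^2+1$.
\end{example}

\begin{lemma}\label{factor}
Let $w=uv$, where $w$ has degree $m$ and $u$ has degree $p$. If $p\in\{0,m\}$, or if the contraction $c_p$ of $w$ is zero, then $W(w)=W(u)W(v)$.
\end{lemma}

\begin{proof}
Only sets $J$ with $p\notin J$ contribute to $W(w)$. These are exactly the unions of a sparse subset of $\{1,\dots,p-1\}$ and a sparse subset of $\{p+1,\dots,m-1\}$. The first subset prescribes contractions in $u$, and the second in $v$.
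\end{proof}

For the rest of the section, assume Y1)--Y5) and fix $n$. Wick products in $\A$ are taken with respect to $\E$, and those in $M_n(\A)$ with respect to $\E_n$.

\begin{notation}
Write $\Delta(i)$ for the $i$th diagonal entry of a diagonal matrix $\Delta\in M_n(\B)$. Given such matrices $\Delta_0,\dots,\Delta_m$ and $s_1,\dots,s_m\in S$, with $m\ge1$, consider the word
$$w=\Delta_0Y(s_1,n)\Delta_1\cdots Y(s_m,n)\Delta_m .$$
To $\ii=(i_0,\dots,i_m)\in\{1,\dots,n\}^{m+1}$ we attach the word in $\A$
$$w^{\ii}=b_0a_1b_1\cdots a_mb_m,\qquad a_p=a(i_{p-1},i_p;s_p,n),\quad b_p=\Delta_p(i_p).$$
\end{notation}

\begin{lemma}
For every diagonal $\Delta\in M_n(\B)$ and $s,s'\in S$,
\begin{equation}\label{cov}
\E_n[Y(s,n)\Delta Y(s',n)]=\delta_{s,s'}\,\eta_s(\E_n[\Delta]).
\end{equation}
Moreover,
\begin{equation}\label{expand}
\E_n[W(w)]=\frac1n\sum_{\ii:\ i_0=i_m}\E[W(w^\ii)].
\end{equation}
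\end{lemma}

\begin{proof}
The centered entries $a(i,j;s,n)$ and $a(j,k;s',n)$ are conditionally independent unless $i=k$ and $s=s'$. Hence, by Y3),
$$\sum_{j=1}^n\E[a(i,j;s,n)\Delta(j)a(j,k;s',n)]=\delta_{i,k}\,\delta_{s,s'}\,\eta_s(\E_n[\Delta]).$$
This gives \eqref{cov}. It also says that the $(i_{p-1},i_{p+1})$ entry of the $p$th contraction of $w$, viewed as a matrix, is the sum over $i_p$ of the $p$th contraction of $w^\ii$. By matrix multiplication, the $(i_0,i_m)$ entry of $w_J$ is therefore $\sum_{i_1,\dots,i_{m-1}}(w^\ii)_J$. Take the alternating sum over $J$ and apply $\E_n$.
\end{proof}

\begin{proposition}\label{estimate}
There is a constant $C_m$, depending only on $m$ and the constants in Y4), such that
$$\|\E_n[W(w)]\|\le C_m\,n^{-1/2}\,\|\Delta_0\|\cdots\|\Delta_m\|.$$
\end{proposition}

\begin{proof}
Consider a tuple $\ii$ in \eqref{expand} in which some value $i_p$ occurs exactly once. Then $0<p<m$, because $i_0=i_m$. Write $w^\ii=uxv$ with $x=a_pb_pa_{p+1}$. The entries $a_p$ and $a_{p+1}$ have $i_p$ as an index, and no other $a_q$ does. By Y1) and Y5), the pair $\{a_p,a_{p+1}\}$ is conditionally independent of the set of all letters of $u$ and $v$. By Y2), the contractions $\E[a_{p-1}b_{p-1}a_p]$ and $\E[a_{p+1}b_{p+1}a_{p+2}]$, when present, are thus zero. Two applications of Lemma \ref{factor} give
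$$W(w^\ii)=W(u)\,\bigl(x-\E[x]\bigr)\,W(v),$$
and so $\E[W(w^\ii)]=0$ by \eqref{ci}.

In each remaining tuple every value occurs at least twice, so there are at most $r=\lfloor(m+1)/2\rfloor$ distinct values. The number of these tuples is at most $r^{m+1}n^{r}$. By Y4), the $p$th contraction of $w^\ii$ has norm at most $M_2n^{-1}\|\Delta_p\|$. Applying Y4) again, with $M_0=1$, we get for every $J$
$$\|\E[(w^\ii)_J]\|\le M_2^{|J|}M_{m-2|J|}\,n^{-m/2}\,\|\Delta_0\|\cdots\|\Delta_m\|.$$
The result follows from \eqref{expand}, since $n^{-1}n^rn^{-m/2}\le n^{-1/2}$.
\end{proof}

\section{Proof of the main theorem}

Let $\D$ be the unital $*$-algebra freely generated by $\B$ and indeterminates $D_t$, $t\in T$. Let $\Alim$ be obtained from $\D$ by freely adjoining selfadjoint indeterminates $Y_s$, $s\in S$. For $P\in\Alim$, let $P(n)\in M_n(\A)$ be its value at the matrices $Y(s,n)$ and $D(t,n)$, and put $\mu_n(P)=\E_n[P(n)]$. In this section, words in $\Alim$ have the form
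$$w=d_0Y_{s_1}d_1\cdots Y_{s_m}d_m,\qquad d_p\in\D .$$
They span $\Alim$. We call $w$ an \emph{$s$-word} if all its letters are $Y_s$ and all its coefficients lie in $\B$. The $s$-words span the algebra $\B\langle Y_s\rangle$ generated by $\B$ and $Y_s$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Convergence.} We show by induction on the degree $m$ that $\mu_n(w)$ converges. For $m=0$ this is D1). Let $m\ge1$. Each $d_p(n)$ is a diagonal matrix over $\B$, and by D2) its norm is $O(n^\varepsilon)$ for every $\varepsilon>0$. Proposition \ref{estimate} therefore gives
\begin{equation}\label{rec}
\mu_n(w)+\sum_{J\ne\emptyset}(-1)^{|J|}\,\E_n[w(n)_J]\longrightarrow0 .
\end{equation}
By \eqref{cov}, D1) and the boundedness of the $\eta_s$, the contractions $c_p(n)=\mu_n(Y_{s_p}d_pY_{s_{p+1}})$ of $w(n)$ converge to limits $c_p\in\B$.

Fix a sparse $J\neq\emptyset$. For $b=(b_p)_{p\in J}\in\B^J$, let $\Phi_n(b)$ be the value of $\mu_n$ on the word obtained from $w$ by replacing $Y_{s_p}d_pY_{s_{p+1}}$ with $b_p$ for all $p\in J$. Each $\Phi_n$ is multilinear, and is bounded by Y4). By the induction hypothesis the $\Phi_n$ converge pointwise. So \eqref{ubp} yields
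\begin{equation}\label{lower}
\E_n[w(n)_J]=\Phi_n\bigl((c_p(n))_{p\in J}\bigr)\longrightarrow\lim_k\Phi_k\bigl((c_p)_{p\in J}\bigr).
\end{equation}
By \eqref{rec}, $\mu_n(w)$ converges, which completes the induction.

The limit $\EE=\lim_n\mu_n$ is a positive unital $\B$-bimodule map, because each $\mu_n$ is. Thus $(\Alim,\EE)$ is a $\B$-valued probability space. In it, the contractions of $w$ are the $c_p$, and the limit in \eqref{lower} is $\EE[w_J]$. Hence \eqref{cov} and \eqref{rec} become
\begin{align}
\EE[Y_sdY_{s'}]&=\delta_{s,s'}\,\eta_s(\EE[d])&&\text{for $d\in\D$,}\label{limcov}\\
\EE[W(w)]&=0&&\text{for $w$ of positive degree.}\label{zero}
\end{align}

\emph{Freeness.} For an $s$-word $w$, the difference $w-W(w)$ is a sum of $s$-words of lower degree. By induction, every element of $\B\langle Y_s\rangle$ is the sum of some $b\in\B$ and of Wick products of $s$-words of positive degree. By \eqref{zero}, $b=0$ if the element is centered.

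To prove that $\D$ and the $\B\langle Y_s\rangle$ are freely independent, it thus suffices to show that
$$\EE[W(u_1)\cdots W(u_r)]=0\qquad(r\ge2),$$
where each $u_k$ is either an $s$-word of positive degree, for some $s$, or a centered element of $\D$ regarded as a word of degree $0$, and consecutive $u_k$ come from different algebras. If both $u_1$ and $u_2\cdots u_r$ have positive degree, the contraction at their junction has one of the forms
$$\EE[Y_s\,b\,Y_{s'}]\ \text{ with }s\ne s',\qquad \EE[Y_s\,b\,u_2\,b'\,Y_{s'}]\ \text{ with }u_2\in\D\text{ centered},$$
where $b,b'\in\B$. Both vanish by \eqref{limcov}. So in every case Lemma \ref{factor} gives $W(u_1\cdots u_r)=W(u_1)W(u_2\cdots u_r)$, and by iteration
$$W(u_1)\cdots W(u_r)=W(u_1\cdots u_r).$$
The word on the right has positive degree, so the expectation is zero by \eqref{zero}.

\emph{The law of $Y_s$.} For an $s$-word $w$ of degree $m$, put $\sigma(w)=\sum_{\pi\in NC_2(m)}\eta_s^\pi(w)$. Let $I(\pi)$ be the sparse set of those $p$ for which $\{p,p+1\}$ is a block of $\pi$. For sparse $J$, deleting the blocks $\{p,p+1\}$, $p\in J$, is a bijection from $\{\pi\in NC_2(m)\mid J\subseteq I(\pi)\}$ onto $NC_2(m-2|J|)$. Together with \eqref{limcov}, this shows that $\sigma(w_J)=\sum_{\pi:\,J\subseteq I(\pi)}\eta_s^\pi(w)$. For $m\ge1$ no $I(\pi)$ is empty, so
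$$\sum_{J}(-1)^{|J|}\sigma(w_J)=\sum_{\pi\in NC_2(m)}\eta_s^\pi(w)\sum_{J\subseteq I(\pi)}(-1)^{|J|}=0 .$$
By \eqref{zero}, the same relation holds with $\EE$ in place of $\sigma$. It determines the value on $w=w_\emptyset$ from the values on $s$-words of lower degree, and $\sigma=\EE$ in degree $0$. Hence $\EE[w]=\sigma(w)$ for all $s$-words, which is Definition \ref{semi}.
\end{proof}

\begin{remark}\label{D3}
Dropping D3) does enlarge the class of diagonal matrices. Let $\B=\ell^\infty(\N)$, with minimal projections $e_1,e_2,\dots$, and let $D(n)=(\log n)\operatorname{diag}(e_1,\dots,e_n)$. Then D2) holds. So does D1), since for $k\ge1$
$$\E_n[b_0D(n)b_1\cdots D(n)b_k]=\frac{(\log n)^k}{n}\,b_0\cdots b_k\,(e_1+\dots+e_n)\longrightarrow0 .$$
But every diagonal entry has norm $\log n$, so D3) fails.
\end{remark}

\end{document}
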